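# A Universal Logarithmic Law for the Strong Rank of $m\times N$ Ginibre Matrices with $N\le cm^{3/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong rank of a matrix is the largest $s$ such that every $s$ of its columns are linearly independent. We consider $m\times N$ matrices with independent real entries whose distribution functions have no jump bigger than a fixed $\kappa\in(0,1)$. For $m\le N\le c_\kappa m^{3/2}$ we show that, with high probability, the strong rank is at least $m-\log_{1/\kappa}(N/m)-O(1)$. This is its value, up to an additive constant, whenever the entries have a common distribution with biggest jump exactly $\kappa$. No moment or arithmetic assumption is needed. For a common non-degenerate distribution with finite support we also show that the law ends at $N\asymp m^{1+r/2}$, where $r$ is the dimension over $\mathbb Q$ of the span of the differences of the atoms. Beyond that point we find the asymptotic value of the strong rank for all subexponential $N$. The main tool is an inequality of Kolmogorov–Rogozin type for the probability that given columns form a minimal dependent set.

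*Key terms:* Biggest jump, circuit, concentration function, Kruskal rank, Littlewood–Offord problem, spark, strong rank.

## 1. Introduction and main results

Let $G$ be an $m\times N$ Ginibre matrix, that is, a matrix with independent real entries, and let $N\ge m$. Its *strong rank* $sr(G)$ is the largest $s$ such that every $s$ columns of $G$ are linearly independent. This number is also called the Kruskal rank, and it is at most $m$. The *biggest jump* of a random variable $\xi$ is $\sup_a\mathbb P\{\xi=a\}$.

Strong rank is a tool in an argument of Komlós for non-singularity; see [1]. Manrique, Pérez-Abreu and Roy [11] use it to bound the singularity probability of a square Ginibre matrix in terms of the biggest jump $\kappa$ of its entries alone. All they need is that $sr(G)\ge\beta m$ for some $\beta>0$ when $N$ is proportional to $m$. We ask whether the strong rank is itself universal: how far is it from $m$, and is this distance a function of $\kappa$?

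Bshouty and Mazzawi [2] showed that there are $0/1$ matrices with $N$ columns, $O(s+s\log(N/s)/\log s)$ rows and strong rank at least $s$. For random matrices the closest result is the following.

**Proposition 1** (Ferber, Sah, Sawhney and Zhu [5]). *Let the entries of $G$ be uniform on $\{-1,1\}$. Fix $\delta\in(0,1)$, put $\gamma=1+1/(2-2\delta)$, and let $\varepsilon=\omega(\log\log m/\log m)$. The probability that $sr(G)\ge(1-\delta)m$ tends to one if $N\le m^{\gamma-\varepsilon}$, and to zero if $N\ge m^{\gamma+\varepsilon}$.*

For $N\le m^{3/2}$ this gives $m-sr(G)=o(m)$, at which precision the biggest jump plays no role.

Much more is known about a single square matrix. For sign matrices, Kahn, Komlós and Szemerédi [10] proved that singularity is exponentially unlikely, Tikhomirov [18] found the exponential rate, and Hu, Song and Wu [7] found the exact asymptotics. Hunter, Kwan, Sauermann and Sawhney [8] bounded the probability of corank $k$ in dimension $n$ by $e^{-cnk}$, and Polavarapu [15] obtained such bounds assuming only a bound on the jumps. Sharp corank rates for Bernoulli entries appear in [9, 17]. For the strong rank one needs a different estimate, which concerns a single dependency among the columns of a tall matrix and is strong enough to be summed over all sets of columns.

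### 1.1 Main results

We work under one of two hypotheses.

**(H1)** The entries are independent, and their biggest jumps are at most $\kappa\in(0,1)$. In this case we put $r=1$, and constants depend only on $\kappa$.

**(H2)** The entries are independent with a common non-degenerate, finitely supported distribution. In this case $\kappa$ is its biggest jump, $r$ is the dimension of the $\mathbb Q$-span of the differences of its atoms, and constants depend only on the distribution.

**Theorem 1** (Universality of the strong rank). *Assume (H1). There are $c,C>0$ such that, for $m\le N\le cm^{3/2}$, each of the following holds with probability at least $1-e^{-cm}$.*

*a) $sr(G)\ge m-\log_{1/\kappa}(N/m)-C$.*

*b) If the entries have a common distribution with biggest jump exactly $\kappa$, then $sr(G)\le m-\log_{1/\kappa}(N/m)+C$.*

The next theorem shows that the range of $N$ cannot be enlarged by more than a constant factor. Beyond it, a second parameter of the distribution matters.

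**Theorem 2** (The end of the logarithmic law). *Assume (H2).*

*a) There are $c,C>0$ such that, for $m\le N\le cm^{1+r/2}$, with probability at least $1-2e^{-cm}$,*
$$\big|\,m-sr(G)-\log_{1/\kappa}(N/m)\,\big|\le C .$$

*b) If $m\to\infty$ and $N/m^{1+r/2}\to\infty$, then $m-sr(G)\ge m/\log m$ with probability tending to one.*

*c) If $m\to\infty$, $N\ge m^{1+r/2}$ and $\log N=o(m)$, then, in probability,*
$$sr(G)=(1+o(1))\,\frac{r\,m\,\log(m/\log N)}{2\log(N/m)} .$$

A set of vectors is a *circuit* if it is linearly dependent and all its proper subsets are independent. The lower bounds on $sr(G)$ come from the following inequality.

**Theorem 3** (The circuit inequality). *Let $A$ be an $m\times s$ matrix, $1\le s\le m$, satisfying (H1) or (H2). Then*
$$\mathbb P\{\text{the columns of }A\text{ form a circuit}\}\le C^m\left(s^{-rm/2}+\kappa^{s(m-s+1)}\right).$$

**Remark 1.** a) Under (H1), the Kolmogorov–Rogozin inequality gives $\mathbb P\{Ax=0\}\le (C/\sqrt s)^m$ for one vector $x$ without zero coordinates. By Theorem 3, a bound of the same form holds for all circuits together once $m-s\ge\log_{1/\kappa}s$. The upper bounds on $sr(G)$ in Theorems 1 and 2 show that neither the base $\kappa$ nor the exponent $r/2$ can be improved.

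b) The uniform distributions on $\{0,1,2\}$ and on $\{0,1,\sqrt2\}$ both give $sr(G)=m-\log_3(N/m)+O(1)$ for $N\le cm^{3/2}$. At $N=m^2$ the first gives $sr(G)\sim m/2$ and the second gives $sr(G)\sim m$.

c) For signs and polynomial $N$, Theorem 2.c follows from Proposition 1. Propositions 3 and 4 below remove the factor $m^{\pm\varepsilon}$ from that result: the threshold has order exactly $m^\gamma$, as suggested in [5].

d) We do not determine the additive constant in Theorem 1. In particular, we do not decide when $sr(G)=m$.

The proof of Theorem 3 uses three known ideas. A kernel vector is described by random vectors orthogonal to it, as in [10]. A large atom of a random sum is followed backwards while an $\ell^2$ norm is monitored, as in [18]. The factor $s^{-r/2}$ comes from the growth of sumsets, as in Halász [6] and Nguyen and Vu [13]. For sign matrices with polynomially many more rows than columns, Ferber, Luh and McKinley [4] obtained bounds of the type $s^{-(1/2-\varepsilon)m}$ by counting modulo a prime, following [3]. We make no such reduction, and so we can allow arbitrary distributions.

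## 2. Preliminaries on Concentration Inequalities

The first lemma is the standard bound of Odlyzko [14]; see also [11].

**Lemma 1.** *Let $\xi\in\mathbb R^n$ have independent coordinates with biggest jumps at most $\kappa$. If $H$ is an affine subspace of codimension $d$, then $\mathbb P\{\xi\in H\}\le\kappa^d$.*

**Proof.** On $H$, some $d$ coordinates are functions of the others. Condition on the others. ∎

Fix $\kappa\in(0,1)$, $\eta>0$ and an integer $r\ge1$. Call a random variable *admissible* if it takes finitely many values, each with probability in $[\eta,\kappa]$, and the differences of these values span a space of dimension at least $r$ over $\mathbb Q$. In this section and the next, $c,C>0$ depend only on $\kappa,\eta,r$ and may change from line to line.

Let $g\ge0$ be a non-zero, finitely supported function on a real vector space, and let $\zeta$ be admissible. Write $\tau_wg=g(\cdot-w)$ and
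$$T_zg=\mathbb E\,\tau_{\zeta z}g,\qquad \delta_g(z)=1-\frac{\|T_zg\|_2^2}{\|g\|_2^2},\qquad M(g)=\frac{\|g\|_1^2}{\|g\|_2^2}\le|\operatorname{supp}g| .$$

**Lemma 2** (Counting almost periods). *For $0<\delta\le\eta^2$, at most $C\delta^{r/2}M(g)$ points $z\ne0$ satisfy $\delta_g(z)\le\delta$.*

**Proof.** With $p_v=\mathbb P\{\zeta=v\}$,
$$\|g\|_2^2-\|T_zg\|_2^2=\sum_{v<v'}p_vp_{v'}\|g-\tau_{(v-v')z}g\|_2^2 .$$
So if $\delta_g(z)\le\delta$, all the points $(v-v')z$ belong to
$$U=\{w:\|g-\tau_wg\|_2\le\eta^{-1}\sqrt\delta\,\|g\|_2\}.$$
Thus $|U|$ bounds the number of such $z$. We may assume that one of them is non-zero. Then $U$, which contains $0$, spans a space of dimension at least $r$ over $\mathbb Q$.

Let $n=\lfloor\eta/\sqrt\delta\rfloor\ge1$. Every $w$ in the $n$-fold sumset $nU$ satisfies $\|g-\tau_wg\|_2\le\|g\|_2$, that is, $\langle g,\tau_wg\rangle\ge\|g\|_2^2/2$. Since $\sum_w\langle g,\tau_wg\rangle=\|g\|_1^2$, we get $|nU|\le2M(g)$.

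It remains to show that $|nU|\ge cn^r|U|$, for which we argue as in [12]. Apply a $\mathbb Q$-linear map from the span of $U$ onto $\mathbb Q^r$ that is injective on $U$. Triangulate the convex hull of the image, using all its points as vertices. There are at least $|U|-r\ge|U|/(r+1)$ simplices, because they can be ordered so that each shares a facet with an earlier one. The $n$-fold dilate of each simplex has in its interior $\binom{n-1}{r}$ sums of $n$ of the vertices, and these interiors are disjoint. This proves the bound for $n>2r$. For $n\le2r$ use $|nU|\ge|U|$. ∎

For $r=1$ the next lemma is a case of the Kolmogorov–Rogozin inequality; compare [6] for general $r$.

**Lemma 3** (Linear concentration). *If $\xi_1,\dots,\xi_s$ are independent and admissible and $x_1,\dots,x_s\neq0$, then $\sup_a\mathbb P\{\sum x_i\xi_i=a\}\le Cs^{-r/2}$.*

**Proof.** Let $u_j\le1$ be the squared $\ell^2$ norm of the law of $\sum_{i\le j}x_i\xi_i$. Lemma 2, applied to this law and the point $x_{j+1}$, gives $u_{j+1}\le u_j(1-cu_j^{2/r})$. Hence $u_{j+1}^{-2/r}\ge u_j^{-2/r}+c$, and $u_j\le Cj^{-r/2}$. Split the sum into two halves and apply the Cauchy–Schwarz inequality to the convolution of their laws. ∎

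We use the Hanson–Wright inequality [16] in the following form. If $Y$ has independent centered coordinates bounded by $K$, then for every matrix $B$ and $u>0$,
$$\mathbb P\{|Y^TBY-\mathbb EY^TBY|\ge u\}\le2\exp\left(-c_K\min\left\{u^2/\|B\|_{HS}^2,\;u/\|B\|\right\}\right).$$
For a vector $w$ and a set of indices $R$, we write $w_R$ for the vector that equals $w$ on $R$ and zero elsewhere.

**Lemma 4** (Conditioning on few coordinates). *Let $s$ be sufficiently large and $L=\log s$. Let $\xi\in\mathbb R^n$, $n\le s$, have independent admissible coordinates, and let $H$ be an affine subspace of codimension $d\ge L^6$. There are a set $R$ with $|R|\le2s/L$ and a possible value $w$ of $\xi_R$ such that*
$$\mathbb P\{\xi\in H\mid\xi_R=w\}\ge e^{cL^2}\,\mathbb P\{\xi\in H\}.$$

**Proof.** After an affine change in each coordinate, $\mathbb E\xi_j=0$ and $\mathbb E\xi_j^2=1$, so that $\xi_j^2\le1/\eta$. Write $H=\{u:\Pi u=b\}$, where $\Pi$ is an orthogonal projection of rank $d$. Let $R$ contain each index independently with probability $\theta=1/L$. Put $Y=\xi_R$, $B=\Pi-(1-\theta)\operatorname{diag}\Pi$ and
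$$F=\|\Pi Y-\theta b\|^2-(1-\theta)\sum_j\Pi_{jj}Y_j^2=Y^TBY-2\theta\langle b,Y\rangle+\theta^2\|b\|^2 .$$
The event $E=\{F\le\theta^2d/2,\ |R|\le2\theta s\}$ is determined by $(R,\xi_R)$.

Fix $\xi\in H$ and average over $R$. The vector $\Pi Y$ has mean $\theta b$ and total variance $\theta(1-\theta)\sum\Pi_{jj}\xi_j^2$, so $F$ has mean zero. Since $F\ge-d/\eta$, Markov's inequality shows that $F\le\theta^2d/2$ with probability at least $\eta\theta^2/3$. Also $\mathbb P\{|R|>2\theta s\}\le e^{-\theta s/3}$. Therefore
$$\mathbb P\{E,\ \xi\in H\}\ge c\theta^2\,\mathbb P\{\xi\in H\}.$$

Without conditioning, the $Y_j$ are independent, centered and bounded. We have $\mathbb EY^TBY=\theta^2d$, $\|B\|\le1$ and $\|B\|_{HS}^2\le d$. On $E$, either $Y^TBY\le\frac34\theta^2d$, or
$$2\theta\langle b,Y\rangle>\theta^2(\|b\|^2+d/4)\ge\theta^2\|b\|\sqrt d .$$
The Hanson–Wright and Hoeffding inequalities give $\mathbb P(E)\le3e^{-c\theta^4d}\le3e^{-cL^2}$. Hence $\mathbb P\{\xi\in H\mid E\}\ge e^{cL^2}\mathbb P\{\xi\in H\}$ for large $s$, with a smaller $c$. Some outcome of $(R,\xi_R)$ in $E$ does at least as well. ∎

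## 3. Proof of the circuit inequality

Let $\xi=(\xi_1,\dots,\xi_s)$ have independent admissible coordinates, with $s$ sufficiently large. For $x\in\mathbb R^s$ without zero coordinates put
$$\rho=\rho(x)=\mathbb P\{\langle\xi,x\rangle=0\},\qquad D=D(x)=\log_{1/\kappa}(1/\rho).$$
By Lemma 3 we can fix $\Lambda=c_0s^{r/2}\ge2$ such that $\Lambda\rho\le1$ for every such $x$.

A sample of $\xi$ guesses a linear relation among the coordinates of $x$ with probability $\rho$. The next proposition says that about $s-D$ relations can be guessed $\Lambda$ times more efficiently.

**Proposition 2.** *There is a random subspace $V\subset\mathbb R^s$, with finitely many values, such that for every $x$ without zero coordinates and with $\rho>0$,*
$$\mathbb E\left[\mathbf 1_{\{V\subset x^\perp\}}\,\rho^{-\dim V}\right]\ge C^{-s}\Lambda^{(s-D)_+}.$$

**Proof.** We build $V$ from $\{0\}$ by random moves. At first we let the construction receive at most $Cs$ bits of *advice*, which may depend on $x$ and on earlier outcomes. It has no other access to $x$. Replacing the advice by fair coin tosses, and stopping if an instruction makes no sense, gives a construction independent of $x$ at the cost of a factor $2^{-Cs}$.

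For each move we specify its successful outcomes. They keep $V\subset x^\perp$ and all raise $\dim V$ by the same number $i\in\{1,2\}$. The *value* of the move is $\rho^{-i}$ times its probability of success. Conditioning each move on success defines a probability measure on histories. Under it, the mean of the product of the values is $\mathbb E[\mathbf 1_{\{\text{all moves succeed}\}}\rho^{-\dim V}]$. So it suffices to bound this product from below along every successful history.

Put $L=\log s$, $[j]=\{1,\dots,j\}$ and $S_j=\sum_{i\le j}x_i\xi_i$. Regard $\mathbb R^j$ as a coordinate subspace of $\mathbb R^s$. Let $Q(J)$ be the biggest jump of $\sum_{i\in J}x_i\xi_i$.

Set $a_s=0$. Going backwards, choose a value $y_j$ of $\xi_j$ that maximizes $\mathbb P\{S_{j-1}=a_j-y_jx_j\}$, and put $a_{j-1}=a_j-y_jx_j$. The numbers $\sigma_j=\mathbb P\{S_j=a_j\}$ satisfy
$$\sigma_j=\sum_v\mathbb P\{\xi_j=v\}\,\mathbb P\{S_{j-1}=a_j-vx_j\},\tag{1}$$
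so $\sigma_0\ge\dots\ge\sigma_s=\rho$. In particular $a_0=0$, and $a_j=\sum_{i\le j}x_iy_i$. The advice includes $y$ and the power of two $\hat\rho\in(\rho/2,\rho]$. This takes $O(s)$ bits, as $\rho\ge\eta^s$.

*Step 1: relations at a large atom.* Let $t\in\{0,\dots,s\}$ be the largest index for which some $J\subset[t]$ satisfies
$$|J|\ge t-2s/L,\qquad Q(J)\ge\Lambda\rho .$$
The index $0$ qualifies, since $\Lambda\rho\le 1$. The advice gives $t$, $J$ and a value $y'$ of $\xi$ such that $\mathbb P\{(\xi-y')_J\in x^\perp\}=Q(J)$.

As long as $\mathbb P\{(\xi-y')_J\in V\}\le\Lambda\rho/2$, add to $V$ a fresh sample of $(\xi-y')_J$. Success means that it lies in $x^\perp\setminus V$, so the value is at least $\Lambda/2$. At the end, Lemma 1 gives $\kappa^{|J|-\dim V}\ge\Lambda\rho/2\ge\rho$, so at least $|J|-D$ moves were made. Since $\Lambda^{2s/L}\le C^s$, the product of their values is at least
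$$C^{-s}\Lambda^{(t-D)_+}.\tag{2}$$
If $t=s$ we are done. Otherwise put $j_0=t+1$. By the maximality of $t$,
$$Q([j_0]\setminus R)<\Lambda\rho\quad\text{whenever }|R|\le2s/L.\tag{3}$$

*Step 2: reduction of the codimension.* As long as $j_0-\dim V\ge L^6$, we have $\mathbb P\{(\xi-y)_{[j_0]}\in V\}\le\rho/2$. Indeed, this event implies $S_{j_0}=a_{j_0}$, so otherwise Lemma 4 would give a set $R$ with $Q([j_0]\setminus R)\ge e^{cL^2}\rho/2$, contradicting (3).

A fresh sample of $(\xi-y)_{[j_0]}$ therefore lies in $x^\perp\setminus V$ with probability at least $\sigma_{j_0}-\rho/2\ge\rho/2$. We add such samples, each with value at least $1/2$, until $V$ has codimension less than $L^6$ in $\mathbb R^{j_0}$.

*Step 3: truncated energies.* Let $\mu_j$ be the law of $S_j$. For $V\subset\mathbb R^j\cap x^\perp$, let $\mu_j^V$ be the law of $\xi_{[j]}$ in $\mathbb R^j/V$. The map $\langle\cdot,x\rangle$ sends $\mu_j^V$ to $\mu_j$. If $\xi'$ is an independent copy of $\xi$, then
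$$\|\mu_j\|_2^2-\|\mu_j^V\|_2^2=\mathbb P\{(\xi-\xi')_{[j]}\in x^\perp\setminus V\}.$$
Put $\ell_*=\lceil2\log_2\Lambda\rceil$, and call $V$ *accurate at $j$* if this probability is at most $\hat\rho\,2^{-\ell_*}/s$. If $V$ is not accurate, adding a sample of $(\xi-\xi')_{[j]}$ is a move of value at least $s^{-C}$. We call it a *repair*.

For $\ell\in\mathbb Z$ define
$$h_\ell=\tfrac18\hat\rho\,(1-2^{-\ell/4})_+,\qquad\Phi_\ell(\mu)=\hat\rho^{-1}\|(\mu-h_\ell)_+\|_2^2 .$$
Both $(u-h)_+^2$ and $u^2-(u-h)_+^2$ are convex on $[0,\infty)$ and vanish at zero, so both are superadditive. It follows that
$$\Phi_\ell(\mu_j^V)\le\Phi_\ell(\mu_j),\qquad\text{and}\qquad\Phi_\ell(\mu_j^V)\ge\Phi_\ell(\mu_j)-2^{-\ell_*}/s\ \text{ if }V\text{ is accurate at }j.\tag{4}$$

The quantity $\Phi_\ell(\mu_j)$ is non-increasing in $\ell$, and also in $j$ by Jensen's inequality. For $j\ge j_0$ it is at most $2\Lambda$ by (3), and at least $c\rho$ because $\sigma_j\ge\rho$. So there is a least integer $\ell_j$ with $\Phi_{\ell_j}(\mu_j)\ge2^{-\ell_j}$. The sequence $(\ell_j)$ is non-decreasing, $\ell_j\ge-\ell_*$, and
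$$2^{-\ell}\le\Phi_\ell(\mu_j)\le\Phi_{\ell-1}(\mu_j)<2^{1-\ell}\qquad\text{for }\ell=\ell_j.\tag{5}$$

Suppose that $V$ is accurate at $j$, that $\ell=\ell_j$, and that $g=(\mu_j^V-h_\ell)_+$ is non-zero. If $\ell\ge1$, then (4) and (5) give $|\operatorname{supp}g|\,(h_\ell-h_{\ell-1})^2\le\hat\rho\,2^{1-\ell}$, and so
$$|\operatorname{supp}g|\le C2^{-\ell/2}/\rho.\tag{6}$$
If $\ell\le0$, then $\|g\|_1=1$ and $\|g\|_2^2\ge\hat\rho\,2^{-\ell-1}$. In both cases
$$M(g)\le C2^{-|\ell|/2}/\rho.\tag{7}$$

When $\ell_{j-1}=\ell_j=\ell$, put
$$\delta_j=2^\ell\big(\Phi_\ell(\mu_{j-1})-\Phi_\ell(\mu_j)\big),\qquad n_j=\big\lceil s2^{-|\ell|/r}(\delta_j+1/s)\big\rceil .$$
For the other $j>j_0$ put $n_j=1$. By (5), the $\delta_j$ belonging to one value of $\ell$ sum to at most $1$. Hence
$$\sum_jn_j\le2s+s\sum_{\ell\in\mathbb Z}2^{-|\ell|/r}\le Cs.\tag{8}$$
The advice includes the $n_j$ and the monotone sequence $\min(\ell_j,\ell_*+1)$. This takes $O(s)$ bits.

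*Step 4: the remaining coordinates.* Repair $V$ until it is accurate at $j_0$. For $j=j_0+1,\dots,s$, we pass from a subspace $V\subset\mathbb R^{j-1}$ accurate at $j-1$ to a subspace of $\mathbb R^j$ as described below, and then repair it until it is accurate at $j$.

*Case 1: $\sigma_j<\frac{1+\kappa}2\sigma_{j-1}$.* We make no move.

Outside Case 1, formula (1) and $\mathbb P\{\xi_j=y_j\}\le\kappa$ give a value $v\ne y_j$ of $\xi_j$ with
$$\mathbb P\{S_{j-1}=a_j-vx_j\}\ge\sigma_{j-1}/2\ge\rho/2 .$$
The advice names $v$. Call $z\in\mathbb R^{j-1}/V$ *correct* if $\langle z,x\rangle=x_j$. A correct point is non-zero because $x_j\ne0$. For such a point, the subspace $V(z)=V+\mathbb R(e_j-z)$ lies in $x^\perp$. The random point
$$Z=\frac{(y-\xi)_{[j-1]}}{v-y_j}+V$$
is correct with probability at least $\rho/2$, and its atoms have the same masses as those of $\mu_{j-1}^V$. Call $z$ *heavy* if $\mathbb P\{Z=z\}\ge\hat\rho/4$.

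*Case 2: no correct point is heavy.* Take independent samples $Z,Z'$ and replace $V$ by $V(Z)+V(Z')$. With probability at least $(\rho/2)(\rho/4)$ they are correct and distinct, and then the dimension rises by two. The value is at least $1/8$.

In the remaining cases fix a correct heavy point $z$. We choose a point $z'$ uniformly from a list that contains $z$ and is determined by $V$ and the advice, and we replace $V$ by $V(z')$. Success means $z'=z$, so a list of length $n$ gives the value $1/(\rho n)$. Put $\ell=\ell_{j-1}$ and $g=(\mu_{j-1}^V-h_\ell)_+$. Since $h_\ell<\hat\rho/4$, there are at most $|\operatorname{supp}g|$ heavy points, and in particular $g\ne0$.

*Case 3: $\ell>\ell_*$.* List the heavy points. By (6) the value is at least $c\Lambda$.

*Case 4: $\ell\le\ell_*$, $\ell_j=\ell$, $\delta_j\le\eta^2/2$, and $V(z)$ is accurate at $j$.* Identify $\mathbb R^j/V(z)$ with $\mathbb R^{j-1}/V$ by sending $e_j$ to $z$. Then $\mu_j^{V(z)}=T_z\mu_{j-1}^V$, with $\zeta=\xi_j$. By convexity, $(\mu_j^{V(z)}-h_\ell)_+\le T_zg$. Therefore (4) and (5) give
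$$\delta_g(z)\le1-\frac{\Phi_\ell(\mu_j)-2^{-\ell_*}/s}{\Phi_\ell(\mu_{j-1})}\le\delta_j+\frac1s\le\delta:=\min\left\{\frac{n_j2^{|\ell|/r}}{s},\,\eta^2\right\}.$$
List the points $z'\ne0$ with $\delta_g(z')\le\delta$. By Lemma 2 and (7) there are at most $Cn_j^{r/2}/(\Lambda\rho)$ of them. The value is at least $c\Lambda n_j^{-r/2}$.

*Case 5: none of the above.* List the heavy points. There are at most $8/\rho$, so the value is at least $1/8$.

*Step 5: the product of the values.* Since $\sigma_{j_0}<\Lambda\rho$ and $\sigma_s=\rho$, Case 1 occurs $O(L)$ times. The codimension of $V$ in the current space $\mathbb R^j$ starts below $L^6$. It rises by one in Case 1, falls by one in Case 2 and at each repair, and is otherwise unchanged. So Case 2 and repairs occur $O(L^6)$ times.

In Case 5 we have $|\ell|\le\ell_*$, and either $\ell_j>\ell$, or $\delta_j>\eta^2/2$, or a repair follows. The first two possibilities occur $O(1)$ times for each $\ell$. So Case 5 also occurs $O(L^6)$ times.

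Thus all but $O(L^6)$ indices $j>t$ fall under Case 3 or Case 4. By (8), $\prod_jn_j^{r/2}\le C^s$. The product of the values after Step 1 is therefore at least
$$C^{-s}\,s^{-O(L^6)}\,\Lambda^{s-t}\ge C_1^{-s}\Lambda^{s-t}.$$
Combine this with (2) and $(t-D)_++s-t\ge(s-D)_+$. Finally, there are $O(s)$ decisions about which move to make, which value $v$ to use and when to stop. Each takes $O(1)$ bits, so the total advice is $O(s)$ bits. ∎

**Proof of Theorem 3.** Under (H2) the entries are admissible. We first reduce (H1) to admissible entries with $r=1$.

Replace the law of each entry by the empirical law of $n$ independent samples. Averaging over the samples recovers the law of $A$. By the Glivenko–Cantelli theorem, the empirical laws almost surely have biggest jumps at most $\kappa+o(1)$ as $n\to\infty$. Moving the excess mass to a new point changes them by $o(1)$ in total variation. So it suffices to prove a uniform bound for finitely supported laws with masses at most $\kappa$.

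Such a law is a mixture of extreme points of the polytope $\{0\le p_v\le\kappa,\ \sum p_v=1\}$. At an extreme point every non-zero mass equals $\kappa$ or $1-\kappa\lfloor1/\kappa\rfloor$. Conditioning on the components of the mixtures, we may assume that all entries are admissible, with $\eta$ depending only on $\kappa$.

For bounded $s$ the theorem is trivial, so let $s$ be large and put $k=m-s+1$. Let $\mathcal C$ be the event that the columns form a circuit. On $\mathcal C$, the kernel of $A$ is spanned by a vector $x$ without zero coordinates. For a fixed vector $x$, let $\rho_i(x)$ be the probability that row $i$ is orthogonal to $x$, and write $\rho(x)=\max_i\rho_i(x)=\kappa^{D(x)}$.

Fix a subspace $V$. If $\mathcal C$ holds and $x\in V^\perp$, then some set $I$ of $s-\dim V-1$ rows cuts out the line $\mathbb Rx$ in $V^\perp$. Given the rows in $I$, this line is determined. The other $k+\dim V$ rows are orthogonal to it with probability at most $\rho(x)^{k+\dim V}$. Summing over $I$,
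$$\mathbb E\left[\mathbf 1_{\mathcal C}\,\mathbf 1_{\{V\subset x^\perp\}}\,\rho(x)^{-k-\dim V}\right]\le2^m .$$

Average this over the random subspace that Proposition 2 provides for row $i$, taken independent of $A$, and sum over $i$. For each $x$ keep only a row with $\rho_i(x)=\rho(x)$. We obtain
$$\mathbb E\left[\mathbf 1_{\mathcal C}\,\kappa^{-kD(x)}\Lambda^{(s-D(x))_+}\right]\le m2^mC^s .$$
Here $D(x)\ge D_0:=\log_{1/\kappa}\Lambda$. The function $D\mapsto\kappa^{kD}\Lambda^{-(s-D)_+}$ is log-linear on $[D_0,s]$ and decreasing afterwards. Consequently
$$\mathbb P(\mathcal C)\le C^m\max\left\{\Lambda^{-(m+1)+D_0},\ \kappa^{ks}\right\}.$$
Since $\Lambda=c_0s^{r/2}$ and $\Lambda^{D_0}=e^{O(\log^2s)}\le C^s$, the theorem follows. ∎

## 4. Proofs for the strong rank

**Proposition 3.** *Assume (H1) or (H2). There are $c_1,c,s_1>0$ such that, if $s_1\le s\le m\le N$ and*
$$N\le s\,(c_1s^{r/2})^{m/s},\qquad N\le c_1m\,\kappa^{s-m},$$
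*then $\mathbb P\{sr(G)<s\}\le e^{-cm}$.*

**Proof.** If $sr(G)<s$, then some $u\le s$ columns form a circuit. We choose $c_1$ small, then a large constant $u_0$, and then $s_1$ large.

The first hypothesis gives $\log N\le(1+r/2)m(\log s)/s$, so $N^{u_0}\le\kappa^{-m/2}$. By Lemma 1, circuits of size at most $u_0$ have total probability at most $u_0N^{u_0}\kappa^{m-u_0}$, which is exponentially small.

Let $u_0<u\le s$. The function $u\mapsto u(c_1u^{r/2})^{m/u}$ decreases on $[u_0,m]$, so
$$\binom Nu\le(eN/u)^u\le(ec_1)^mu^{rm/2}.$$
In the union bound, the first term of Theorem 3 thus contributes at most $(eCc_1)^m$. If $u\le m/2$, the second term is no larger than the first, since $\kappa^{um/2}\le u^{-rm/2}$. If $u>m/2$, it contributes at most
$$C^m(eN\kappa^{m-s}/u)^u\le C^m(2ec_1)^{m/2}.$$
Summing over $u$ completes the proof. ∎

**Proof of Theorem 1 and Theorem 2.a.** Let $m\le N\le cm^{1+r/2}$. For small $c$ this forces $m$ to be large. Put
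$$s=m-\lceil\log_{1/\kappa}(N/(c_1m))\rceil .$$
Then $s\ge m/2$, and the second hypothesis of Proposition 3 holds. So does the first, because $s(c_1s^{r/2})^{m/s}\ge c_1s^{1+r/2}\ge N$. This proves the lower bounds.

Now let the entries have a common distribution with an atom $a$ of mass $\kappa$. Put $k=\lfloor\log_{1/\kappa}(N/(2m))\rfloor$. Since $sr(G)\le m$, we may assume $k\ge2$. The number of columns whose first $k$ entries equal $a$ is binomial with mean at least $2m$, so it is at least $m$ with probability at least $1-e^{-m/4}$. These columns lie in a subspace of dimension $m-k+1<m$. Hence $sr(G)\le m-k+1$. ∎

For larger $N$, signed sums of columns produce shorter dependencies; compare [5].

**Proposition 4.** *Assume (H2). There is a constant $C_2$ with the following property. If $s\le m$ is even, $s\to\infty$, and*
$$\lambda:=\frac{(C_2s^{r/2})^{m/s}}{\lfloor N/s\rfloor}\to0,$$
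*then $\mathbb P\{sr(G)<s\}\to1$.*

**Proof.** Take $s$ disjoint blocks of $n=\lfloor N/s\rfloor$ columns. Let $X$ count the selections of one column from each block whose alternating sum is zero. It suffices to show that $\mathbb EX^2\le(1+o(1))(\mathbb EX)^2$.

Subtracting a fixed atom from every entry does not change $X$. The differences of the atoms generate a group isomorphic to $\mathbb Z^r$, so we may regard the entries as elements of $\mathbb Z^r$. Let $\varphi$ be the modulus of their characteristic function on the torus $[-\frac12,\frac12]^r$. Then $1-C|\alpha|^2\le\varphi(\alpha)\le e^{-c|\alpha|^2}$. Hence
$$p:=\int\varphi^s\asymp s^{-r/2},\qquad\mathbb EX=n^sp^m .$$

If two selections share $j$ columns, both sums vanish in a given row with probability at most
$$q_j=\iint\varphi(\alpha+\beta)^j\varphi(\alpha)^{s-j}\varphi(\beta)^{s-j}\,d\alpha\,d\beta .$$
By the Cauchy–Schwarz inequality, $q_j^2\le q_{j-1}q_{j+1}$. Since $q_0=p^2$ and $q_s=p$,
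$$q_j/p^2\le p^{-j/s}.\tag{9}$$

For even $j\le s/2+1$, let $W$ be a sum of $j/2$ independent differences of two entries, and let $h(a)=\int\varphi(\alpha)^{s-j}\cos(2\pi\langle\alpha,a\rangle)\,d\alpha$. Then $\mathbb Eh(W)=p$ and $\mathbb Eh(W)^2=q_j$. Moreover $0\le h(0)-h(a)\le C|a|^2s^{-r/2-1}$ and $\mathbb E|W|^4\le Cj^2$. So the variance of $h(W)$ is at most $Cj^2s^{-r-2}$. Using log-convexity for odd $j$, we obtain
$$q_j/p^2\le\exp(C_1j^2/s^2)\qquad(j\le s/2).\tag{10}$$

Choose $C_2\ge e^{C_1}$ with $1/p\le C_2s^{r/2}$. We have
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le\sum_{j=0}^s\binom sjn^{-j}\Big(1-\frac1n\Big)^{s-j}\Big(\frac{q_j}{p^2}\Big)^m .$$
By (10), the terms with $j\le s\sqrt{\lambda/m}$ sum to at most $e^{C_1\lambda}$. For $s\sqrt{\lambda/m}<j\le s/2$, inequality (10) and $m\le s^{m/s}$ bound the $j$th term by
$$\left(\frac{es\,e^{C_1m/s}}{nj}\right)^j\le(e\sqrt\lambda)^j .$$
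For $j>s/2$, inequality (9) bounds it by $(2e\lambda)^j$. The sum is therefore at most $1+o(1)$. ∎

**Proof of Theorem 2.b.** Let $s$ be the largest even integer not exceeding $m-m/\log m$. Then $m/s=1+O(1/\log m)$, so $(C_2s^{r/2})^{m/s}=O(m^{r/2})$. Proposition 4 applies. ∎

**Proof of Theorem 2.c.** Put
$$K=\frac m{\log N}\to\infty,\qquad s_*=\frac{rm\log K}{2\log(N/m)} .$$
Since $N\ge m^{1+r/2}$, we have $s_*\le m$ and $\log(N/m)\asymp\log N$, so $s_*\asymp K\log K$. Fix $\alpha>0$, and let $s\sim\alpha s_*$ be even. Then $\log s\sim\log K$ and $|\log(m/s)|=O(\log\log N)$. For every constant $b>0$ it follows that
$$\log\frac Ns\sim\log\frac Nm,\qquad\frac ms\log(bs^{r/2})\sim\frac1\alpha\log\frac Nm .$$

If $\alpha<1$, the first hypothesis of Proposition 3 holds for large $m$. The second holds because $m-s\ge(1-\alpha)m/2$ and $\log N=o(m)$. So $sr(G)\ge s$ with probability tending to one.

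If $\alpha>1$, then either $s>m\ge sr(G)$ or Proposition 4 applies. So $sr(G)<s$ with probability tending to one. Let $\alpha\to1$. ∎
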